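\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\GSA}{\mathrm{GSA}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\diff}{\,\mathrm{d}}

\title{$L_1$-approximation from Gaussian surface area \\ without Hermite analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pesenti, Slot and Wiedmer (2026) proved that a concept of Gaussian surface area $\Gamma$ is within $L_1$-distance $\e$ of a polynomial of degree $O(\Gamma^2\log(1/\e)/\e^2)$, which gives nearly optimal agnostic learners. Their proof rests on the Hermite diagonalization of the Ornstein-Uhlenbeck operator and on an inequality of Ledoux. We give a short proof that assumes neither. After passing to the dual problem, a count of degrees gives the required estimate up to an uncontrolled constant, and repeated use of Cauchy-Schwarz removes that constant. Surface area enters by differentiating along a circular arc. In an appendix, a separate argument shows that the factor $\log(1/\e)$ can be dropped.
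\end{abstract}

\section{Introduction}

In \emph{agnostic learning}~\cite{KSS94}, a learner sees independent samples $(x,y)\in\R^n\times\{\pm1\}$ whose labels may be arbitrary. It must find a classifier whose error exceeds that of the best member of a given concept class by at most $\e$. This note concerns the case where $x$ follows the standard Gaussian measure $\gamma$.

\subsubsection*{Learning by polynomial regression}
Kalai, Klivans, Mansour and Servedio~\cite{KKMS08} reduced this task to a question in approximation theory. Let $\Pd$ be the space of polynomials on $\R^n$ of degree at most $d$, and put
\[
   \err_d(f)\coloneqq\min_{p\in\Pd}\|f-p\|_{L_1(\gamma)}.
\]
The minimum exists because $\Pd$ has finite dimension. If $d\ge1$ and $\err_d(f)\le\e$ for all concepts $f$ in the class, then $L_1$-regression over $\Pd$ achieves excess error $O(\e)$ in time $\mathrm{poly}(n^d,1/\e)$.

\subsubsection*{Degree bounds from surface area}
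For measurable $f:\R^n\to\{\pm1\}$, let $K=f^{-1}(1)$ and $K_\delta=\{x:\dist(x,K)\le\delta\}$. The \emph{Gaussian surface area} of $f$ is
\[
   \GSA(f)\coloneqq\liminf_{\delta\downarrow0}\frac{\gamma(K_\delta\setminus K)}{\delta}.
\]
Klivans, O'Donnell and Servedio~\cite{KOS08} obtained error $\e$ with degree $O(\GSA(f)^2/\e^4)$. Pesenti, Slot and Wiedmer~\cite{PSW26} lowered the degree to $O(\GSA(f)^2\log(1/\e)/\e^2)$. Adapting a construction of Feldman, Kothari and Vondr\'ak~\cite{FKV20}, they smooth $f$ with the Ornstein-Uhlenbeck operator and truncate the Hermite series of the result. The later treatments that we know of~\cite{LMZ26,TV26,KSTV26} follow the same route.

\subsection{Main results}
We give an elementary proof of the main theorem of~\cite{PSW26}.

\begin{theorem}[{\cite[Theorem 1.1]{PSW26}}]\label{THM:main}
Let $f:\R^n\to\{\pm1\}$ be measurable with $\Gamma\coloneqq\GSA(f)<\infty$, and let $0<\e<1$. Then $\err_d(f)\le\e$ for\footnote{The explicit bound behind the $O$-notation of~\cite{PSW26} has the same form, with $16\pi$ in place of $32$. For $\e\ge1$, the zero polynomial suffices.}
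\[
   d=\big\lfloor 32\,\Gamma^2\log(2/\e)/\e^2\big\rfloor.
\]
\end{theorem}

It follows by choosing the angle $\theta$ in the next bound.

\begin{proposition}\label{PROP:angle}
For $f$ as above, every integer $d\ge0$ and every $\theta\in[0,\pi/2]$,
\[
   \err_d(f)\le 2\Gamma\theta+(\cos\theta)^{d+1}.
\]
\end{proposition}

Beyond calculus and Cauchy-Schwarz, the proof uses two general facts: the Hahn-Banach theorem in $L_1$, and the almost-everywhere differentiability of Lipschitz functions. It involves no orthogonal polynomials and no spectral decomposition.

As a supplement, we show that the logarithm is unnecessary. This takes a longer argument, which does use Hermite expansions and plays no part in the proof of Theorem~\ref{THM:main}.

\begin{theorem}\label{THM:sharp}
For $f$ as above and every integer $d\ge0$, we have $\err_d(f)\le 68\,\Gamma/\sqrt{d+1}$. In particular, degree $O(\Gamma^2/\e^2)$ gives error $\e$.
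\end{theorem}

We have not found this bound in the literature. Threshold functions of degree-$k$ polynomials have $\Gamma=O(k)$~\cite{Kan11}, so for them it gives degree $O(k^2/\e^2)$, the order of the lower bound in~\cite{DKPZ21}.

\subsection*{Outline}
Section~\ref{SEC:lemmas} proves two lemmas about correlated Gaussian vectors, and Section~\ref{SEC:proof} deduces Theorem~\ref{THM:main} from them. Section~\ref{SEC:comparison} relates the argument to earlier ones. Theorem~\ref{THM:sharp} is proved in Appendix~\ref{APP:sharp}.

\section{Correlated Gaussians}\label{SEC:lemmas}

Throughout, $X$ and $Y$ are independent standard Gaussian vectors in $\R^n$, and
\[
   X_\theta\coloneqq X\cos\theta+Y\sin\theta.
\]
Two jointly Gaussian vectors are \emph{$\rho$-correlated} if each is standard and their cross-covariance is $\rho I_n$. For instance, $X$ and $X_\theta$ are $(\cos\theta)$-correlated. For bounded measurable functions $u,v$, we write
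\[
   S_\rho(u,v)\coloneqq\E[u(X)v(Z)],\qquad\text{where $X$ and $Z$ are $\rho$-correlated}.
\]

\subsection{Vanishing moments and decay of correlation}
We write $g\perp\Pd$ if $\E[g(X)p(X)]=0$ for all $p\in\Pd$.

\begin{lemma}\label{LEM:decay}
Let $u,g:\R^n\to[-1,1]$ be measurable, with $g\perp\Pd$. Then, for all $\rho\in[0,1]$,
\[
   |S_\rho(u,g)|\le\rho^{d+1}.
\]
\end{lemma}

\begin{proof}
\emph{A crude bound.} We first show that, for some finite $C=C(n,d,g)$,
\begin{equation}\label{EQ:crude}
   S_r(g,g)\le C\,r^{d+1}\qquad(0\le r\le1/2).
\end{equation}
We have $S_r(g,g)=\iint g(x)g(y)\varphi_r(x,y)\diff x\diff y$, where
\[
   \varphi_r(x,y)=\frac{1}{(2\pi)^{n}(1-r^2)^{n/2}}\exp\left(-\frac{|x|^2-2r\langle x,y\rangle+|y|^2}{2(1-r^2)}\right).
\]
Since $\log\varphi_r$ is quadratic in $(x,y)$, induction gives $\partial_r^k\varphi_r=Q_{k,r}\,\varphi_r$, where $Q_{k,r}$ is a polynomial in $(x,y)$ of total degree at most $2k$ with coefficients smooth in $r$. For $|r|\le1/2$ we have $\varphi_r\le e^{-(|x|^2+|y|^2)/3}$, so we may differentiate under the integral any number of times. In particular,
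\[
   \partial_r^kS_r(g,g)\big|_{r=0}=\E\big[g(X)g(Y)\,Q_{k,0}(X,Y)\big].
\]
If $k\le d$, each monomial of $Q_{k,0}$ has degree at most $d$ in $x$ or degree at most $d$ in $y$. Its contribution is zero, because $X,Y$ are independent and $g\perp\Pd$. Taylor's theorem now gives~\eqref{EQ:crude}.

\emph{Removing the constant.} Let $Z$ and $Z'$ each be $\rho$-correlated with $X$, and conditionally independent given $X$. Then $Z$ and $Z'$ are $\rho^2$-correlated. By Cauchy-Schwarz and $|u|\le1$,
\[
   S_\rho(u,g)^2\le\E\big[\,\E[g(Z)\mid X]^2\,\big]=\E[g(Z)g(Z')]=S_{\rho^2}(g,g).
\]
This inequality also applies with $g$ in place of $u$, so it can be iterated:
\[
   S_\rho(u,g)^m\le S_{\rho^m}(g,g)\qquad(m=2,4,8,\dots).
\]
If $\rho<1$, then~\eqref{EQ:crude} applies to $r=\rho^m$ for large $m$, and yields $|S_\rho(u,g)|\le C^{1/m}\rho^{d+1}$. Let $m\to\infty$. The case $\rho=1$ is trivial.
\end{proof}

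\subsection{Rotations and surface area}

\begin{lemma}\label{LEM:rotation}
Let $f:\R^n\to\{\pm1\}$ be measurable with $\Gamma=\GSA(f)<\infty$. Then, for all $\theta\ge0$,
\[
   \E|f(X_\theta)-f(X)|\le2\Gamma\theta.
\]
\end{lemma}

\begin{proof}
We may assume that $K=f^{-1}(1)$ is nonempty. The function
\[
   h(x)\coloneqq\max\{-1,\;1-2\,\dist(x,K)/\delta\}
\]
is $(2/\delta)$-Lipschitz, hence differentiable almost everywhere. At a point outside $K_\delta\setminus K$, it equals $f$ and attains a global extremum, so its gradient is zero if it exists. Thus
\[
   \E|f(X)-h(X)|\le2\gamma(K_\delta\setminus K),\qquad \E|\nabla h(X)|\le\frac2\delta\,\gamma(K_\delta\setminus K).
\]
For each $s$, the position $X_s$ and the velocity $\dot X_s=-X\sin s+Y\cos s$ are independent standard Gaussian vectors. Integrating along the arc therefore gives\footnote{The map $s\mapsto h(X_s)$ is Lipschitz. By Fubini's theorem, almost surely $h$ is differentiable at $X_s$ for almost every $s$, which justifies the chain rule.}
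\[
   \E|h(X_\theta)-h(X)|\le\int_0^\theta\E\big|\langle\nabla h(X_s),\dot X_s\rangle\big|\diff s\le\theta\,\E|\nabla h(X)|.
\]
Hence $\E|f(X_\theta)-f(X)|\le(4\delta+2\theta)\,\gamma(K_\delta\setminus K)/\delta$. Take the lower limit as $\delta\downarrow0$.
\end{proof}

\section{Proof of \texorpdfstring{Theorem~\ref{THM:main}}{the main theorem}}\label{SEC:proof}

The dual of $L_1(\gamma)$ is $L_\infty(\gamma)$. So the Hahn-Banach theorem provides a measurable function $g$ with
\begin{equation}\label{EQ:dual}
   |g|\le1,\qquad g\perp\Pd,\qquad\err_d(f)=\E[f(X)g(X)].
\end{equation}
The two lemmas say that a small rotation changes $f$ little, yet destroys its correlation with $g$.

\begin{proof}[Proof of Proposition~\ref{PROP:angle}]
Since $X_\theta$ has the same law as $X$, Lemmas~\ref{LEM:rotation} and~\ref{LEM:decay} give
\begin{align*}
   \err_d(f)=\E[f(X_\theta)g(X_\theta)]
   &\le\E|f(X_\theta)-f(X)|+\E[f(X)g(X_\theta)]\\
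   &\le2\Gamma\theta+(\cos\theta)^{d+1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
If $\pi\Gamma\le\e$, apply Proposition~\ref{PROP:angle} with $\theta=\pi/2$. Otherwise, take $\theta=\e/(4\Gamma)<\pi/4$. Then $\cos\theta\le e^{-\theta^2/2}$, and the choice of $d$ ensures $(d+1)\theta^2/2\ge\log(2/\e)$. Therefore
\[
   \err_d(f)\le\e/2+e^{-(d+1)\theta^2/2}\le\e.\qedhere
\]
\end{proof}

\section{Comparison with earlier proofs}\label{SEC:comparison}

\subsection{\texorpdfstring{Comparison to~\cite{PSW26} and~\cite{FKV20}}{Comparison to [PSW26] and [FKV20]}}
These are the closest works. The idea of balancing a noise term against $\rho^{d+1}$ is theirs, and Section~\ref{SEC:proof} is the dual form of their triangle inequality. Indeed, if we leave the term $\E|f(X_\theta)-f(X)|$ unestimated, we recover~\cite[Proposition 1.2]{PSW26} exactly.

The saving lies in what is needed to bound the two terms. To reach $\rho^{d+1}$, the proof in~\cite{PSW26} uses the multivariate Hermite basis, its completeness and Parseval's identity, and computes the eigenvalues of the Ornstein-Uhlenbeck operator from a generating function. Lemma~\ref{LEM:decay} could be derived from that theory too. Our proof of it shows that none of this exact information is required: it is enough to know the order to which one scalar function vanishes at $0$. For the noise term, \cite{PSW26} identifies the smoothing error with noise sensitivity and then quotes~\cite[Corollary 14]{KOS08}, which in turn rests on~\cite{Led94}. Here that chain is replaced by the direct computation in Lemma~\ref{LEM:rotation}.

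Unlike~\cite{PSW26}, we do not exhibit the approximating polynomial. This costs nothing for learning, since the analysis of $L_1$-regression uses only its existence.

\subsection{\texorpdfstring{Comparison to~\cite{Pis86}, \cite{Led94} and~\cite{KOS08}}{Comparison to [Pis86], [Led94] and [KOS08]}}
Up to its constant, Lemma~\ref{LEM:rotation} is the noise sensitivity bound of~\cite{Led94,KOS08}, and we claim no novelty for it. The proof given above is the rotation argument of Maurey and Pisier~\cite{Pis86}, applied to a truncated distance function. Working with that function lets us use the definition of surface area as it stands, with no hypothesis on the boundary of $K$.

\subsection{Other uses of duality and squaring}
The duality~\eqref{EQ:dual} is classical. In learning theory it underlies the statistical query lower bounds of~\cite{DFTWW15,DKPZ21}, and in Gaussian analysis it links approximation to estimates for functions with vanishing moments~\cite{EI23}. The case $d=0$ of Lemma~\ref{LEM:decay} is Gebelein's inequality~\cite{Geb41}, in a weak form for bounded functions. The squaring step is an instance of a known principle for symmetric Markov semigroups: by log-convexity, the prefactor in an exponential $L_2$-decay estimate can be discarded (see, e.g.,~\cite{CGZ13}). In a related spirit, Bizeul and Klartag~\cite{BK27} prove $L_2$-approximation bounds for strongly log-concave measures by combining duality with monotonicity along the Ornstein-Uhlenbeck flow and a large-time limit.

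\begin{thebibliography}{DFTWW15}
\small

\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BK27]{BK27} P.~Bizeul and B.~Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

\bibitem[CGZ13]{CGZ13} P.~Cattiaux, A.~Guillin and P.-A.~Zitt. Poincar\'e inequalities and hitting times. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.

\bibitem[DFTWW15]{DFTWW15} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.

\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.

\bibitem[EI23]{EI23} A.~Eskenazis and P.~Ivanisvili. Sharp growth of the Ornstein-Uhlenbeck operator on Gaussian tail spaces. \emph{Israel J. Math.} 253, 2023.

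\bibitem[FKV20]{FKV20} V.~Feldman, P.~Kothari and J.~Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. \emph{Theoret. Comput. Sci.} 808, 2020.

\bibitem[Geb41]{Geb41} H.~Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 1941.

\bibitem[Kan11]{Kan11} D.~M.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 2011.

\bibitem[KKMS08]{KKMS08} A.~T.~Kalai, A.~R.~Klivans, Y.~Mansour and R.~A.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.

\bibitem[KOS08]{KOS08} A.~R.~Klivans, R.~O'Donnell and R.~A.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

\bibitem[KSS94]{KSS94} M.~J.~Kearns, R.~E.~Schapire and L.~M.~Sellie. Toward efficient agnostic learning. \emph{Machine Learning} 17, 1994.

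\bibitem[KSTV26]{KSTV26} A.~R.~Klivans, K.~Stavropoulos, S.~Tikhonov and A.~Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.

\bibitem[Led94]{Led94} M.~Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118, 1994.

\bibitem[LMZ26]{LMZ26} J.~H.~Lee, A.~Mehrotra and M.~Zampetakis. A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem[PSW26]{PSW26} L.~Pesenti, L.~Slot and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

\bibitem[TV26]{TV26} S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.

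\end{thebibliography}

\appendix
\section{Removing the logarithm}\label{APP:sharp}

This appendix proves Theorem~\ref{THM:sharp}. We write $f$, up to a constant, as an integral of products of two functions that are each small in $L_2$, and approximate the factors separately. Products of $L_2$-approximations also appear in~\cite{LMZ26}, where they serve to make the polynomial nonnegative.

All norms and expectations below are with respect to $\gamma$. We use the following standard facts~\cite[Section 2.7.1]{BGL14}. The space $L_2$ is the orthogonal sum of the spaces $\mathcal H_k$ spanned by the Hermite polynomials of degree $k$. The operators
\[
   Nu=\langle x,\nabla u\rangle-\Delta u,\qquad P_tu(x)=\E\big[u\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Y\big)\big]
\]
act on $\mathcal H_k$ as multiplication by $k$ and by $e^{-kt}$, respectively. For smooth $u,v$ with derivatives of polynomial growth, $\E[u\,Nv]=\E\langle\nabla u,\nabla v\rangle$. Consequently, for such $u$, the orthogonal projection $\Pi_m$ onto $\mathcal P_m$ satisfies
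\begin{equation}\label{EQ:tail}
   \|u-\Pi_mu\|_2\le\frac{\|Nu\|_2}{m+1}.
\end{equation}

\subsection{The two factors}
For $t>0$, the function $h_t\coloneqq P_tf$ takes values in $[-1,1]$ and has bounded derivatives of all orders. Put
\[
   a_t\coloneqq1-h_t^2,\qquad b_t\coloneqq tNh_t,\qquad\sigma_t\coloneqq\big(1-\|h_t\|_2^2\big)^{1/2}.
\]

\begin{lemma}\label{LEM:factors}
We have $\sigma_t^2\le4\Gamma\sqrt t$. Moreover, $\|a_t\|_2$, $\|b_t\|_2$ and $\|tNb_t\|_2$ are at most $\sigma_t$, and $\|tNa_t\|_2\le3\sigma_t$.
\end{lemma}

\begin{proof}
Choose $\theta\in[0,\pi/2]$ with $\cos\theta=e^{-2t}$. Since $\cos\theta\le e^{-\theta^2/2}$, we have $\theta\le2\sqrt t$. As $f$ is $\pm1$-valued, Lemma~\ref{LEM:rotation} gives
\[
   \sigma_t^2=1-\E[f\,P_{2t}f]=\E|f(X_\theta)-f(X)|\le4\Gamma\sqrt t.
\]
From $0\le a_t\le1$ we get $\|a_t\|_2^2\le\E[a_t]=\sigma_t^2$.

Let $w_k$ be the squared norm of the component of $h_t$ in $\mathcal H_k$. Because $\|f\|_2=1$, we have $\sigma_t^2=\sum_k(e^{2kt}-1)w_k$. On the other hand,
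\[
   2t\,\E|\nabla h_t|^2=\sum_k2kt\,w_k,\qquad\|b_t\|_2^2=\sum_k(kt)^2w_k,\qquad\|tNb_t\|_2^2=\sum_k(kt)^4w_k.
\]
All three sums are at most $\sigma_t^2$, since $\max\{2s,s^2,s^4\}\le e^{2s}-1$ for $s\ge0$.

Finally, differentiating the Gaussian kernel gives
\[
   \nabla h_t(x)=(e^{2t}-1)^{-1/2}\,\E\big[Yf\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Y\big)\big].
\]
The expectation has inner product at most $1$ with every unit vector. So $q\coloneqq2t|\nabla h_t|^2$ takes values in $[0,1]$, and $\|q\|_2^2\le\E[q]\le\sigma_t^2$. By the product rule, $tNa_t=q-2h_tb_t$, which has norm at most $3\sigma_t$.
\end{proof}

\subsection{Proof of \texorpdfstring{Theorem~\ref{THM:sharp}}{the sharp bound}}

\begin{proof}
Take $g$ as in~\eqref{EQ:dual}, and set $m=\lfloor d/2\rfloor$ and $\tau=4/(m+1)$. The product $(\Pi_ma_t)(\Pi_mb_t)$ lies in $\Pd$, so it is orthogonal to $g$. By Cauchy-Schwarz, \eqref{EQ:tail} and Lemma~\ref{LEM:factors},
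\[
   |\E[g\,a_tb_t]|\le\|a_t-\Pi_ma_t\|_2\,\|b_t\|_2+\|\Pi_ma_t\|_2\,\|b_t-\Pi_mb_t\|_2\le\sigma_t^2\,\tau/t.
\]
We also have $|\E[g\,a_tb_t]|\le\|a_t\|_2\|b_t\|_2\le\sigma_t^2$. Together, these bounds give
\begin{equation}\label{EQ:product}
   |\E[g\,a_tb_t]|\le4\Gamma\sqrt t\,\min\{1,\tau/t\}.
\end{equation}

Let $\psi(z)=(3z-z^3)/2$, the cubic of the Newton-Schulz iteration for the sign function, and put $F(t)=\E[g\,\psi(h_t)]$. As $t\to0$, we have $h_t\to f$ in $L_2$; since $\psi(f)=f$, this gives $F(t)\to\err_d(f)$. As $t\to\infty$, $h_t$ tends to a constant in $L_2$; since $\E[g]=0$, this gives $F(t)\to0$. On $(0,\infty)$, the map $t\mapsto h_t$ is continuously differentiable into $L_2$ with derivative $-Nh_t$. As $\psi''$ is bounded on $[-1,1]$, the chain rule applies:
\[
   F'(t)=-\frac32\,\E\big[g\,(1-h_t^2)\,Nh_t\big]=-\frac{3}{2t}\,\E[g\,a_tb_t].
\]
Integrating, and using~\eqref{EQ:product} and $m+1\ge(d+1)/2$, we conclude that
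\[
   \err_d(f)\le6\Gamma\int_0^\infty\frac{\min\{1,\tau/t\}}{\sqrt t}\diff t=24\,\Gamma\sqrt\tau=\frac{48\,\Gamma}{\sqrt{m+1}}\le\frac{68\,\Gamma}{\sqrt{d+1}}.\qedhere
\]
\end{proof}

\end{document}
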